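\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\Bu}{\mathfrak{B}_u}
\newcommand{\Brc}{\mathfrak{B}_{rc}}
\newcommand{\Tmix}{T_{\mathrm{mix}}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ub}{\mathbf{u}}
\newcommand{\eb}{\mathbf{e}}
\newcommand{\wb}{\mathbf{w}}
\newcommand{\zb}{\mathbf{z}}
\newcommand{\Nb}{\mathbf{N}}
\newcommand{\Mb}{\mathbf{M}}
\newcommand{\ab}{\boldsymbol{\alpha}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cU}{\mathcal{U}}

\title{A Short Analysis of the Swendsen-Wang Algorithm\\
on the Mean-Field Potts Model}
\author{Claude}
\date{Autonomous unpublished manuscript}

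\begin{document}
\maketitle

\begin{abstract}
We consider the Swendsen-Wang algorithm for the ferromagnetic Potts model with
$q\geq 3$ colors on the complete graph with $n$ vertices. Galanis,
\v{S}tefankovi\v{c} and Vigoda showed that its mixing time is governed by two
thresholds $\Bu<\Brc$ for the rescaled inverse temperature $B$. It is
(i) $\Theta(1)$ for $B<\Bu$, (ii) $\Theta(n^{1/3})$ for $B=\Bu$,
(iii) $\exp(n^{\Omega(1)})$ for $\Bu<B<\Brc$, and (iv) $\Theta(\log n)$ for
$B\geq\Brc$. We give a short proof that uses only textbook probability. All four
regimes are derived from one concentration bound for a step of the chain, which
holds uniformly through the percolation threshold. At $B=\Bu$, both bounds come
from a potential function with a one-line formula. The proof also yields the
sharp order $\exp(\Theta(n))$ in (iii), due to Gheissari, Lubetzky and Peres.
\end{abstract}

\section{Introduction}

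A phase transition in a spin system often appears as an abrupt change in the
running time of the Markov chains that simulate it. The mean-field Potts model is
one of the few settings where this correspondence is fully known for a cluster
algorithm. In this paper we show that it has a short proof.

Fix an integer $q\geq3$ and a constant $B>0$. Let $V$ be the vertex set of the
complete graph on $n$ vertices, and put $p=B/n$. The Potts distribution $\mu$
gives a configuration $\sigma:V\to[q]$ probability proportional to
$(1-p)^{-\mathrm{mono}(\sigma)}$, where $\mathrm{mono}(\sigma)$ counts the edges
whose endpoints have the same color. The two thresholds that matter for us are
\begin{equation}\label{eq:thresholds}
\Bu=\min_{z>0}\Big\{z+\frac{qz}{e^z-1}\Big\},\qquad \Brc=q.
\end{equation}

The Swendsen-Wang (SW) algorithm \cite{SW} moves from $X_t$ to $X_{t+1}$ in two
stages.
\begin{itemize}
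\item \emph{Percolation:} retain each monochromatic edge of $X_t$ independently
with probability $p$, and discard all other edges.
\item \emph{Coloring:} give each component of the retained graph an independent
uniform color.
\end{itemize}
The chain has stationary distribution $\mu$. Its mixing time $\Tmix$ is the least
$t$ such that, for every $X_0$, the law of $X_t$ is within $1/4$ of $\mu$ in total
variation.

For $q=2$, the chain was analyzed by Cooper, Dyer, Frieze and Rue \cite{CDFR}, and
Long, Nachmias, Ning and Peres \cite{LNNP} found the order of $\Tmix$ at every
temperature. For $q\geq3$, Gore and Jerrum \cite{GJ} discovered that it mixes
slowly at the point of phase coexistence, which lies between $\Bu$ and $\Brc$. The
Glauber dynamics was treated by Cuff et al.\ \cite{CDLLPS}. The full
classification for the SW algorithm is the main theorem of Galanis,
\v{S}tefankovi\v{c} and Vigoda \cite{GSV}. They obtained $\exp(n^{\Omega(1)})$ in
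Part~\ref{it:slow} below, which Gheissari, Lubetzky and Peres \cite{GLP} improved
to the stated form.

\begin{theorem}[\cite{GSV,GLP}]\label{thm:main}
Fix an integer $q\geq 3$ and $B>0$. As $n\to\infty$, the SW algorithm on the
complete graph has the following mixing time.
\begin{enumerate}
\item If $B<\Bu$, then $\Tmix=\Theta(1)$.
\item If $B=\Bu$, then $\Tmix=\Theta(n^{1/3})$.
\item\label{it:slow} If $\Bu<B<\Brc$, then $\Tmix=\exp(\Theta(n))$.
\item If $B\geq\Brc$, then $\Tmix=\Theta(\log n)$.
\end{enumerate}
\end{theorem}

Blanca and Sinclair \cite{BS} proved an analogue for the Chayes-Machta dynamics
away from the two thresholds. Later work covers random initializations \cite{BGZ}
and, building on the lemmas of \cite{GSV}, cutoff for $B>\Brc$ \cite{BSong}. To our
knowledge, \cite{GSV} contains the only proof so far that includes $B=\Bu$ and
$B=\Brc$.

We keep the plan of \cite{GSV}, which is to compare the largest color class with
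the iterates of a function $F$. The proof becomes shorter for four reasons.
\begin{itemize}
\item One identity locates the fixpoints of $F$. The free energy and the typical
configurations of $\mu$ are never needed.
\item One concentration bound, Lemma~\ref{lem:step}, replaces the separate
treatment of subcritical, critical and supercritical color classes. It is proved
here, as is every other random graph estimate that we use.
\item The cases $B=\Brc$ and $B>\Brc$ are handled by the same argument.
\item At $B=\Bu$, the potential that \cite{GSV} builds from five pieces is replaced
by $\exp(-\lambda\arctan y)$, which is checked without case analysis.
\end{itemize}

Section~\ref{sec:approach} states the main lemmas and outlines the argument. These
lemmas are proved in Sections~\ref{sec:F} and~\ref{sec:rg}.
Section~\ref{sec:slow} proves slow mixing, and Section~\ref{sec:coupling} gives two
couplings. We treat $B\geq\Brc$ in Sections~\ref{sec:fast} and~\ref{sec:lower},
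$B<\Bu$ in Section~\ref{sec:high}, and $B=\Bu$ in Section~\ref{sec:critical}.

\section{Proof Approach}\label{sec:approach}

Throughout, $n$ is sufficiently large. The letters $c,C$ denote positive constants
that may change from line to line. They, and the constants in $O,\Omega,\Theta$,
depend only on $q$, $B$ and any parameters declared to be constants. The last two
notations always refer to nonnegative quantities. We write $\|\cdot\|$ for the
$\ell_\infty$ norm, $\eb_1,\dots,\eb_q$ for the standard basis, and
$\ub=(1/q,\dots,1/q)$. The \emph{phase} $\ab(\sigma)$ is the vector of color
densities of $\sigma$. Its two largest entries are $S(\sigma)\geq S'(\sigma)$, and
we abbreviate $S_t=S(X_t)$ and $S'_t=S'(X_t)$.

We bound $\Tmix$ by two standard facts \cite[Chapter 4]{LPW}.
\begin{itemize}
\item[(U)] If copies of the chain from any two states can be coupled to agree at
time $T$ with probability at least $\rho$, then $\Tmix=O(T/\rho)$.
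\item[(L)] If two initial distributions lead to laws at time $T$ whose total
variation distance exceeds $1/2$, then $\Tmix>T$.
\end{itemize}

\subsection{The Simplified Dynamics}

For $x\geq0$, let $g(x)$ be the largest solution $y$ of $y=x(1-e^{-By})$, and let
\[
F(x)=\frac1q+\Big(1-\frac1q\Big)g(x).
\]
A class of density $x$ produces a giant component of density about $g(x)$. If all
other components are small, the color of the giant ends up with density about
$F(x)$. This is the function used in \cite{GSV}. The next two lemmas contain all
that we need to know about it.

\begin{lemma}\label{lem:shape}
The function $g$ vanishes on $[0,1/B]$. On $[1/B,\infty)$ it is smooth and concave,
with $g(x)<x$ and $1<g'\leq2$. In particular, $2/3\leq F'\leq2$ on $[1/B,\infty)$,
and for some constant $\kappa_0\in(0,1]$,
\begin{equation}\label{eq:g}
(1+\kappa_0)(x-1/B)_+\leq g(x)\leq 2(x-1/B)_+\qquad\text{for }x\in[0,1].
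\end{equation}
\end{lemma}

\begin{lemma}\label{lem:fix}
We have $\Bu<\Brc$, and the following hold.
\begin{enumerate}
\item If $B<\Bu$, then $F(x)\leq x-c$ for all $x\geq1/B$.
\item If $B=\Bu$, there is $a\in(1/B,1)$ such that $x-F(x)=\Theta((x-a)^2)$ on
$[1/B,1]$.
\item If $B>\Bu$, there are $a,b$ with $\max\{1/q,1/B\}<b<a<1$ such that $F(a)=a$,
$F(b)>b$ and $F'(b)<1$.
\end{enumerate}
\end{lemma}

Our main tool compares a step of the chain with this simplified picture. It applies
to every state and at every scale $r$.

\begin{lemma}\label{lem:step}
Let $X_0$ have phase $\ab$, and put $y=\sum_i g(\alpha_i)$ and
$\eps=\min_i|\alpha_i-1/B|$. For every $r>0$, the inequalities
\[
\Big|S_1-\frac1q-\Big(1-\frac1q\Big)y\Big|\leq r,\qquad S_1'\leq\frac{1-y}{q}+r
\]
both hold with probability at least $q^{-q}-Ce^{-cnr^2(r+\eps)}$. If $S_0'\leq1/B$,
then the first inequality reads $|S_1-F(S_0)|\leq r$, and $q^{-q}$ can be replaced
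by $1$.
\end{lemma}

\subsection{Proof Sketches}

\textbf{Slow mixing for $\Bu<B<\Brc$.} Here $F$ equals $1/q$ near $1/q$, and it maps
$[b,1]$ into $(b,1)$. Lemma~\ref{lem:step} with constant $r$ gives two disjoint
sets, each of which holds the chain for an exponential time.

\medskip\noindent
\textbf{Fast mixing for $B\geq\Brc$.} The largest class is always at least
critical, so $S_t-1/q$ reaches a large multiple of $n^{-1/3}$ with constant
probability. From that scale on, Lemma~\ref{lem:step} makes it grow geometrically.
Then $S_t$ contracts towards $a$, and we couple two copies once both are within
$O(n^{-1/2})$ of $a$. The contraction is no faster than geometric, which gives the
lower bound.

\medskip\noindent
\textbf{Fast mixing for $B<\Bu$.} The density $S_t$ drops by a constant per step
until all classes are subcritical. Two steps later, the law of the chain dominates
a constant multiple of the uniform law on most configurations.

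\medskip\noindent
\textbf{Mixing time at $B=\Bu$.} Let $h=n^{-1/3}$. In one step, $y=(S_t-a)/h$ has
drift of order $-hy^2$ and variance of order $h$. For a large constant $\lambda$,
the bounded function $\exp(-\lambda\arctan y)$ gains $\Theta(h)$ per step in
expectation. The gain comes from the drift when $|y|$ is large, and from convexity
otherwise. Hence passing $a$ takes $\Theta(1/h)$ steps.

\section{The fixpoints of $F$}\label{sec:F}

\begin{proof}[Proof of Lemmas~\ref{lem:shape} and~\ref{lem:fix}]
Let $f(z)=z/(e^z-1)=\frac z2\coth\frac z2-\frac z2$. This function is smooth, with
$f(0)=1$ and $f'(0)=-1/2$. We have $f''>0$, because
$(s\coth s)''=2(s\coth s-1)/\sinh^2s$, with value $2/3$ at $0$. Since $f(z)\to0$ as
$z\to\infty$, also $f'<0$.

For $z=By>0$, the equation $y=x(1-e^{-By})$ is equivalent to $Bx=z+f(z)$. The right
side is a convex bijection from $[0,\infty)$ to $[1,\infty)$ with derivative in
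$[1/2,1)$, and it exceeds $z$. Inverting it proves Lemma~\ref{lem:shape}. In
\eqref{eq:g} we take $1+\kappa_0=g'(1)$ if $B>1$; otherwise all terms vanish.

For $x\geq1/B$ and $z=Bg(x)$, the same relation gives
\begin{equation}\label{eq:identity}
F(x)-x=\frac{B-H(z)}{qB},\qquad\text{where } H(z)=z+qf(z).
\end{equation}
Now $H''>0$, $H'(0)=1-q/2<0$ and $H(z)\to\infty$. So $H$ attains its minimum, which
is $\Bu$, at a single point $z_0>0$, and $\Bu<H(0)=q$. Let $x_0>1/B$ correspond to
$z_0$. Note that $F(x)<x$ for $x\geq1$, since $g(x)<x$.

Part 1 of Lemma~\ref{lem:fix} is immediate from \eqref{eq:identity}. Part 2 follows
with $a=x_0$, because $H(z)-H(z_0)=\Theta((z-z_0)^2)$ on bounded intervals. In Part
3 we have $F(x_0)>x_0$, so $F$ has a fixpoint $a\in(x_0,1)$, and $a=F(a)>1/q$. By
concavity, $F(x)>x$ on $[x_0,a)$ and $F'(a)<1$. Take $b$ slightly smaller than $a$.
\end{proof}

\section{Random Graph Lemmas}\label{sec:rg}

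A step of the chain acts independently on the color classes, so in this section we
study a single class, of size $m\leq n$. Put
\[
x=m/n,\qquad \eps=|x-1/B|,\qquad \gamma=ng(x).
\]
Give each component $\cC$ of $G(m,p)$ an independent uniform color
$\mathrm{col}(\cC)$, and let $\Nb\in\mathbb Z^q$ count the vertices of each color.
All bounds are uniform in $m$.

\subsection{The subcritical regime}

\begin{lemma}\label{lem:sub}
If $mp\leq1-\delta$ and $0<r\leq\delta$, then
$\Pr(\|\Nb-m\ub\|>rn)\leq2q\,e^{-\delta r^2n/16}$.
\end{lemma}

\begin{proof}
The size $L$ of the component of a fixed vertex is dominated by the total size of a
branching process with $\mathrm{Bin}(m,p)$ offspring. Let $L_k$ be the size of its
first $k$ generations and $s_k=E[e^{\delta^2L_k/2}]$. Then $s_0=1$ and
$s_{k+1}\leq\exp(\delta^2/2+(1-\delta)(s_k-1))$. As
$e^{\delta-\delta^2/2}\leq1+\delta$, induction gives $s_k\leq1+\delta$ for all $k$.
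Using $te^t\leq e^{2t}-1$ for $t\geq0$, we get
\begin{equation}\label{eq:bp}
E\big[Le^{\delta^2L/4}\big]\leq4/\delta.
\end{equation}

Let $|\theta|\leq\delta^2/4$ and $w(k)=\theta^2k^2e^{|\theta|k}$. Averaging over the
colors and using $e^t\leq1+t+t^2e^{|t|}$, we have
\[
E\big[e^{\theta(N_i-m/q)}\big]\leq E\prod_{\cC}\big(1+w(|\cC|)\big).
\]
By \eqref{eq:bp}, $E\sum_{\cC}w(|\cC|)=mE[w(L)/L]\leq\Lambda:=4\theta^2n/\delta$, and
the same bound holds in $G(m',p)$ for every $m'\leq m$. Given that some specified
sets are components, the rest of the graph is such a $G(m',p)$. By induction, the
sum of $w(|\cC_1|)\cdots w(|\cC_k|)$ over ordered $k$-tuples of distinct components
has mean at most $\Lambda^k$. Expanding the product, its mean is at most
$\sum_k\Lambda^k/k!=e^\Lambda$. Now apply Markov's inequality with
$\theta=\pm\delta r/8$ to each color $i$.
\end{proof}

\subsection{A bound for all regimes: Proof of Lemma~\ref{lem:step}}\label{sec:queue}

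Let $\beta=-\ln(1-p)=p+O(n^{-2})$. Regard the $m$ vertices as customers who arrive
at a single server at independent exponential times of rate $\beta$. They are
served in order of arrival, each for one unit of time. During a service, every
customer who has not yet arrived does so with probability $1-e^{-\beta}=p$,
independently of the others and of the past. Declare these arrivals to be the newly
discovered neighbors of the customer in service. The result is breadth-first search
on $G(m,p)$, restarted at a random undiscovered vertex whenever a component is
exhausted. We may therefore identify the components with the busy periods of the
server. The length of a busy period is the size of its component.

This encoding is known; see Limic \cite{Limic}, and \cite{CLL} for its use on the
giant component. Tail bounds for the largest component similar to the one below
appear in \cite{LNNP,BR}.

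Let $A(t)$ be the number of arrivals by time $t$, and set
\[
\psi(t)=m(1-e^{-pt})-t,\qquad W(t)=m-e^{\beta t}(m-A(t)).
\]
The function $\psi$ is concave, $\psi(0)=\psi(\gamma)=0$, and
\begin{equation}\label{eq:walk}
A(t)-t=\psi(t)+e^{-\beta t}W(t)+O(1)\qquad\text{for }t\leq3n.
\end{equation}
The process $W$ is the sum of the $m$ independent centered martingales
$1-e^{\beta t}\mathbf 1\{v\text{ has not arrived by }t\}$. For $t\leq3n$, each is
$O(1)$ and has variance $e^{\beta t}-1=\Theta(t/n)$. So
$E[e^{\theta W(t)}]\leq e^{C\theta^2t}$ for $|\theta|\leq c$, and Doob's inequality
gives
\begin{equation}\label{eq:max}
\Pr\Big(\sup_{t\leq\ell}|W(t)|\geq D\Big)\leq2e^{-cD^2/(\ell+D)}
\qquad\text{for }\ell\leq3n,\ D>0.
\end{equation}
We also record that $xe^{-p\gamma}=x-g(x)$, so that by \eqref{eq:g},
\begin{equation}\label{eq:dual}
1+\psi'(\gamma)=B(x-g(x))\leq1-c\eps.
\end{equation}

As in \cite{LNNP}, we single out the component explored at a fixed time instead of
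the largest one. Let $\cC_*$ be the busy period containing time $\gamma/2$, and let
$J$ be its color. If the server is idle at that time, let $\cC_*=\emptyset$ and let
$J$ be a fresh uniform color. In both cases,
\begin{equation}\label{eq:decomp}
\Nb-m\ub-\gamma(\eb_J-\ub)=(|\cC_*|-\gamma)(\eb_J-\ub)
+\sum_{\cC\neq\cC_*}|\cC|\,(\eb_{\mathrm{col}(\cC)}-\ub).
\end{equation}

\begin{lemma}\label{lem:class}
For all $r>0$,
$\Pr\big(\|\Nb-m\ub-\gamma(\eb_J-\ub)\|>rn\big)\leq Ce^{-cnr^2(r+\eps)}$.
\end{lemma}

\begin{proof}
Put $h=rn$ and $\delta=r+\eps$. After rescaling $r$, it suffices to bound the
probability that the norm exceeds $7h$. The norm is at most $2n$, so we may assume
$r\leq1$. We may also assume that $nr^2\delta$, and hence $\delta h$, exceeds any
given constant, since otherwise the bound is trivial.

We claim that for some constant $c_0\in(0,1)$,
\begin{equation}\label{eq:psi}
\psi\geq2c_0\delta h\ \text{ on }[h,\gamma-h],\qquad
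\psi'\leq-2c_0\delta\ \text{ on }[\gamma+h,\infty).
\end{equation}
If the first interval is nonempty, then $x>1/B$ and
$\gamma/n\geq\max\{r,\eps\}\geq\delta/2$. Also $\psi''\leq-c/n$ on $[0,n]$, so
$\psi(t)\geq ct(\gamma-t)/n$ on $[0,\gamma]$. This gives the first bound. The second
follows from \eqref{eq:dual}, because
$1+\psi'(\gamma+h)=(1+\psi'(\gamma))e^{-Br}\leq e^{-c\delta}$ and $\delta=O(1)$.

Let $D=c_0\delta h/(2+B)$, and let $\mathcal E$ be the event that
$|A(t)-t-\psi(t)|\leq D$ for all $t\leq\gamma+2h$. By \eqref{eq:g} we have
$\gamma+2h\leq2\delta n$. So \eqref{eq:walk} and \eqref{eq:max} show that
$\mathcal E$ fails with probability at most $2e^{-cnr^2\delta}$. Let $\tau$ be the
first time $t\geq\gamma+h$ at which no customer is present. On $\mathcal E$, the
bounds \eqref{eq:psi} have three consequences.
\begin{enumerate}
\item We have $A(t)>t$ on $[h,\gamma-h]$, so the server is busy throughout this
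interval. Hence $|\cC_*|\geq\gamma-2h$, which is trivial if the interval is empty.
\item For $s\leq\gamma+h$, concavity gives $A(s)-s\geq\psi(\gamma+h)-D$. At
$t=\gamma+2h$ we have $A(t)-t<\psi(\gamma+h)-D$. So fewer than $t-s$ customers arrive
in $[s,t]$, and a busy period starting at $s$ ends before $t$. Hence
$A(\tau)\leq\tau\leq\gamma+2h$.
\item The number $m'=m-A(\tau)$ of customers still to arrive satisfies
\[
m'p\leq p\big(m-A(\gamma+h)\big)\leq1+\psi'(\gamma+h)+pD\leq1-c_0\delta.
\]
\end{enumerate}
The component $\cC_*$ is complete by time $\tau$. By Items 1 and 2, the first term
of \eqref{eq:decomp} has norm at most $2h$, and the other components completed by
time $\tau$ contribute at most $4h$. Since $\tau$ is a stopping time, given the past
the remaining components are those of $G(m',p)$. Apply Lemma~\ref{lem:sub} with
$c_0\delta$ and $c_0r$ in place of $\delta$ and $r$. The probability that
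$m'p\leq1-c_0\delta$ and these components contribute more than $h$ is at most
$2qe^{-cnr^2\delta}$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:step}]
Apply Lemma~\ref{lem:class} with $r/q$ to each class. Outside an event of
probability $Ce^{-cnr^2(r+\eps)}$,
\begin{equation}\label{eq:phase}
\Big\|\ab(X_1)-\ub-\sum_ig(\alpha_i)(\eb_{J_i}-\ub)\Big\|\leq r,
\end{equation}
where $J_1,\dots,J_q$ are independent uniform colors. This implies both inequalities
provided that the $J_i$ with $\alpha_i>1/B$ are all equal. That event has
probability at least $q^{-q}$, and it is certain if $S_0'\leq1/B$.
\end{proof}

\subsection{Three further estimates}

The first estimate is needed only at $B=\Bu$. It rests on an identity of R\'ath
\cite[Proposition 1.1]{Rath}, which we derive.

\begin{lemma}\label{lem:mean}
Let $\eta>0$ be a constant. If $x\geq1/B+\eta$, then $E|\cC_*|=\gamma+O(1)$.
\end{lemma}

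\begin{proof}
Let $R=(|\cC_*|-\gamma)^2+\sum_{\cC\neq\cC_*}|\cC|^2$. Given the arrival times, the
terms on the right of \eqref{eq:decomp} are independent and centered. So the squared
Euclidean norm of \eqref{eq:decomp} has mean $(1-1/q)E[R]$. Integrating
Lemma~\ref{lem:class} gives $E[R]=O(n)$.

The size $L$ of the component of a fixed vertex has the law
\[
P_m(k)=\binom{m-1}{k-1}\Pr(G(k,p)\text{ is connected})\,(1-p)^{k(m-k)}.
\]
Thus $(m-k)(1-p)^{-k}P_m(k)=(m-1)P_{m-1}(k)$, and summing over $k$ gives
$E[(m-L)(1-p)^{-L}]=m-1$. Since $(m-k)(1-p)^{-k}-m=e^{pk}\psi(k)+O(1)$, the function
$\Phi(t)=te^{pt}\psi(t)$ satisfies
\[
E\sum_{\cC}\Phi(|\cC|)=mE\big[e^{pL}\psi(L)\big]=O(n).
\]
Now $\Phi(0)=\Phi'(0)=\Phi(\gamma)=0$, and $\Phi''=O(1)$ on $[0,n]$. Taylor's theorem
gives $\sum_{\cC}\Phi(|\cC|)=\Phi'(\gamma)(|\cC_*|-\gamma)+O(R)$. Finally,
$\Phi'(\gamma)=\gamma e^{p\gamma}\psi'(\gamma)\leq-cn$ by \eqref{eq:dual}. Taking
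expectations proves the lemma.
\end{proof}

The second estimate is classical. It starts the escape from $\ub$ when $B\geq\Brc$.

\begin{lemma}\label{lem:kick}
Let $K>0$ be a constant. If $x\geq1/B$, then with probability $\Omega(1)$ some
component has at least $Kn^{2/3}$ vertices.
\end{lemma}

\begin{proof}
Let $\ell=Kn^{2/3}$. It suffices that $A(t)>t$ on $[\ell,2\ell]$. On this interval
$\psi(t)\geq-pt^2/2\geq-2BK^2n^{1/3}$. By \eqref{eq:walk}, it therefore suffices that
$W\geq Mn^{1/3}$ on $[\ell,2\ell]$, for a large constant $M$. The variable
$e^{-\beta\ell}W(\ell)$ is a centered binomial with variance $\Theta(n^{2/3})$. By
the central limit theorem, $W(\ell)\geq2Mn^{1/3}$ with probability $\Omega(1)$. Given
the past at time $\ell$, the increment $W(2\ell)-W(\ell)$ has variance $O(n^{2/3})$.
For large $M$, Doob's inequality shows that $W$ stays within $Mn^{1/3}$ of $W(\ell)$
on $[\ell,2\ell]$ with conditional probability at least $1/2$.
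\end{proof}

The third estimate underlies both of our couplings. The idea of smoothing with
isolated vertices is from \cite{LNNP}.

\begin{lemma}\label{lem:local}
Let $\eta,K>0$ be constants, and suppose that $x\geq\eta$ and $\eps\geq\eta$. Put
$\zb=m\ub+\gamma(\eb_1-\ub)$. If $\wb\in\mathbb Z^q$ has sum $m$ and
$\|\wb-\zb\|\leq K\sqrt n$, then $\Pr(\Nb=\wb)\geq cn^{-(q-1)/2}$.
\end{lemma}

\begin{proof}
The number of isolated vertices has mean at least $(1-o(1))e^{-B}m$ and variance
$O(n)$. So with probability $1-o(1)$ it is at least $k=\lfloor e^{-B}m/2\rfloor$. In
that case write $\Nb=\Nb^\circ+\Mb$, where $\Mb$ counts the colors of the $k$
isolated vertices with the smallest labels. Given the components, $\Mb$ is
multinomial with mean $k\ub$ and is independent of $\Nb^\circ$.

By Lemma~\ref{lem:class} and Chebyshev's inequality, there is a constant $K'$ such
that with probability at least $1/(2q)$ we have $J=1$, $\|\Nb-\zb\|\leq K'\sqrt n$
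and $\|\Mb-k\ub\|\leq K'\sqrt n$. Hence $\|\Nb^\circ+k\ub-\zb\|\leq2K'\sqrt n$ with
probability at least $1/(2q)$. Given any such value of $\Nb^\circ$, the event
$\Nb=\wb$ asks $\Mb$ to take a prescribed value with sum $k$ within $O(\sqrt n)$ of
its mean. By Stirling's formula, this has probability at least $cn^{-(q-1)/2}$.
\end{proof}

\section{Slow Mixing for $\Bu<B<\Brc$}\label{sec:slow}

We begin with facts that hold for all $B<\Brc$. Fix a constant $\eta\in(0,1/q^2]$
with $1/q+2\eta\leq1/B$, and let
\[
\cL=\{\sigma:S'(\sigma)\leq1/q+\eta\},\qquad
\cU=\{\sigma:S(\sigma)\leq1/q+\eta\}\subseteq\cL.
\]

\begin{lemma}\label{lem:light}
Let $B<\Brc$, and let $r>0$ be a constant.
\begin{enumerate}
\item From any state, $X_1\in\cL$ with probability $\Omega(1)$.
\item If $X_0\in\cL$, then $X_1\in\cL$ and $|S_1-F(S_0)|\leq r$ with probability
$1-e^{-\Omega(n)}$.
\item If $X_0\in\cL$ and $S_0\leq1/B+\eta/4$, then $X_1\in\cU$ with probability
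$1-e^{-\Omega(n)}$. In particular, this holds when $X_0\in\cU$.
\end{enumerate}
\end{lemma}

\begin{proof}
Parts 1 and 2 are Lemma~\ref{lem:step} with $\min\{r,\eta\}$ in place of $r$. In Part
3 we have $F(S_0)\leq1/q+\eta/2$ by \eqref{eq:g}, so we apply Part 2 with $r=\eta/2$.
\end{proof}

\begin{corollary}
If $\Bu<B<\Brc$, then $\Tmix=\exp(\Theta(n))$.
\end{corollary}

\begin{proof}
Take $b$ from Lemma~\ref{lem:fix}. The sets $\cU$ and $\{\sigma\in\cL:S(\sigma)\geq b\}$
are nonempty, and they are disjoint because $b>1/B$. By Lemma~\ref{lem:light} with
$r=F(b)-b$, a step leaves either set with probability $e^{-\Omega(n)}$. Starting one
chain in each, (L) gives $\Tmix\geq e^{\Omega(n)}$.

Conversely, from any state no edge is retained with probability at least
$(1-p)^{n^2}=e^{-O(n)}$, and then $X_1$ is uniform. So (U) gives
$\Tmix\leq e^{O(n)}$.
\end{proof}

\section{Basic coupling results}\label{sec:coupling}

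In each fast regime we run two copies of the chain independently up to a fixed time,
and then finish with one of the following couplings.

\begin{lemma}\label{lem:coupleU}
Let $B<\Brc$. Two chains started in $\cU$ can be coupled to agree after one step with
probability $\Omega(1)$.
\end{lemma}

\begin{proof}
Let $V_1,\dots,V_q$ be the classes of $X_0\in\cU$. Their densities lie in
$[\eta,1/B-\eta]$. Call $\sigma$ \emph{balanced} for $X_0$ if it uses every color
$|V_i|/q\pm2\sqrt n$ times on every $V_i$. By Chebyshev's inequality, at least $3/4$
of all configurations are balanced.

Let $\sigma$ be balanced. By Lemma~\ref{lem:local}, $X_1$ has the same color counts
on $V_i$ as $\sigma$ with probability at least $cn^{-(q-1)/2}$. For a uniform
coloring of $V_i$, this probability is at most $Cn^{-(q-1)/2}$. Both laws are
invariant under permutations of $V_i$, so $X_1$ equals $\sigma$ on $V_i$ with
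probability at least $cq^{-|V_i|}$. The classes are updated independently, and hence
$\Pr(X_1=\sigma)\geq cq^{-n}$. At least half of all $\sigma$ are balanced for both
starting states, so the two laws overlap in mass at least $c/2$.
\end{proof}

\begin{lemma}\label{lem:coupleM}
Let $a\in(1/B,1)$ and $\eta,K>0$ be constants. Two chains started at states with
$|S-a|\leq K/\sqrt n$ and $S'\leq1/B-\eta$ can be coupled to agree after $O(\log n)$
steps with probability $\Omega(1)$.
\end{lemma}

\begin{proof}
Let $\wb\in\mathbb Z^q$ have sum $n$ and lie within $\sqrt n$ of
$n\ub+ng(a)(\eb_1-\ub)$. Consider one step of either chain, and let $m$ be the size
of its largest class. By Lemma~\ref{lem:class}, with probability at least $1/2$ the
other classes contribute color counts within $O(\sqrt n)$ of $(n-m)\ub$. Since
$|g(m/n)-g(a)|\leq2K/\sqrt n$, Lemma~\ref{lem:local} for the largest class then shows
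that the total counts equal $\wb$ with probability at least $cn^{-(q-1)/2}$. There
are $\Omega(n^{(q-1)/2})$ such vectors $\wb$. So the two chains can be coupled to
satisfy $\ab(X_1)=\ab(Y_1)$ with probability $\Omega(1)$.

We continue with the coupling of Cooper et al.\ \cite{CDFR}. If $\ab(X_t)=\ab(Y_t)$,
choose a permutation $\pi$ of $V$ with $Y_t=X_t\circ\pi$ that fixes every vertex
where $X_t$ and $Y_t$ agree. Set $Y_{t+1}=X_{t+1}\circ\pi$, which is a valid step by
symmetry. The phases stay equal, and agreements persist. Any other vertex $v$ becomes
an agreement with probability at least $1/q$, because $v$ and $\pi(v)$ either share a
component or are colored independently. After $k$ such steps, the expected number of
disagreements is at most $n(1-1/q)^k$. This is at most $1/2$ for some $k=O(\log n)$.
\end{proof}

\section{Fast mixing for $B\geq\Brc$}\label{sec:fast}

Now $1/q\geq1/B$, so $F$ is concave on $[1/q,1]$. Take $a,b$ from
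Lemma~\ref{lem:fix}, and put $\delta_*=b-1/q$. Since $F(1/q)\geq1/q$ and $F(b)>b$,
there is a constant $\kappa\in(0,\kappa_0/(2q)]$ such that
\begin{equation}\label{eq:expand}
F(1/q+\delta)\geq1/q+(1+2\kappa)\delta\qquad\text{for }0\leq\delta\leq\delta_*.
\end{equation}
We follow the chain through the decreasing family of sets
\[
\cM(\delta)=\{\sigma:S(\sigma)\geq1/q+\delta,\ S'(\sigma)\leq1/B-\kappa\delta/2\},
\qquad \cM=\cM(\delta_*).
\]
The idea of geometric growth from the scale $n^{-1/3}$ is taken from \cite{GSV}.

\begin{lemma}\label{lem:grow}
Let $0<\delta\leq\delta_*$ and $S_0\geq1/q+\delta$. Then
$X_1\in\cM((1+\kappa)\delta)$ with probability at least $q^{-q}-Ce^{-cn\delta^3}$.
If $X_0\in\cM(\delta)$, then $q^{-q}$ can be replaced by $1$.
\end{lemma}

\begin{proof}
Let $y$ be as in Lemma~\ref{lem:step}. Since $y\geq g(1/q+\delta)$, inequality
\eqref{eq:expand} gives $(1-1/q)y\geq(1+2\kappa)\delta$. By \eqref{eq:g},
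\[
y\geq\sum_i(\alpha_i-1/B)+\kappa_0(S_0-1/B)\geq1-q/B+2q\kappa\delta,
\]
so $(1-y)/q\leq1/B-2\kappa\delta$. Now apply Lemma~\ref{lem:step} with
$r=\kappa\delta$.
\end{proof}

\begin{lemma}\label{lem:reach}
There is $T=O(\log n)$ such that, from any state, $X_T\in\cM$ with probability
$\Omega(1)$.
\end{lemma}

\begin{proof}
Let $K$ be a large constant, let
$\delta_t=\min\{Kn^{-1/3}(1+\kappa)^{t-1},\delta_*\}$, and let $T=O(\log n)$ be the
first $t$ with $\delta_t=\delta_*$. The largest class has density at least
$1/q\geq1/B$. By Lemma~\ref{lem:kick}, with probability $\Omega(1)$ the first
percolation creates a component of size at least $2Kn^{2/3}$. With probability at
least $1/q$, it receives a color that is most frequent among the other vertices. In
that case $S_1\geq1/q+\delta_1$.

Given this, Lemma~\ref{lem:grow} shows that $X_t\in\cM(\delta_t)$ for all
$2\leq t\leq T$ with probability at least
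\[
q^{-q}-C\sum_{j\geq0}\exp\big(-cK^3(1+\kappa)^{3j}\big).
\]
Here $c$ and $C$ do not depend on $K$, so this exceeds $q^{-q}/2$ for large $K$.
\end{proof}

On $\cM$, all densities are bounded away from $1/B$. So Lemmas~\ref{lem:grow}
and~\ref{lem:step} give, for $X_0\in\cM$ and all $r>0$,
\begin{equation}\label{eq:inM}
\Pr(X_1\notin\cM)\leq e^{-\Omega(n)},\qquad
\Pr\big(|S_1-F(S_0)|>r\big)\leq Ce^{-cnr^2}.
\end{equation}
Moreover, $S\in[b,1]$ on $\cM$, and $2/3\leq F'\leq\rho$ on $[b,1]$, where
$\rho=F'(b)<1$.

\begin{corollary}
If $B\geq\Brc$, then $\Tmix=O(\log n)$.
\end{corollary}

\begin{proof}
For $X_0\in\cM$, let $d_t=E\big[|S_t-a|\,\mathbf 1\{X_0,\dots,X_t\in\cM\}\big]$. By
\eqref{eq:inM}, $d_{t+1}\leq\rho d_t+C/\sqrt n$. Hence $d_T=O(1/\sqrt n)$ for some
$T=O(\log n)$. The chain stays in $\cM$ until time $T$ with probability $1-o(1)$. By
Markov's inequality, with probability at least $1/2$ we have $X_T\in\cM$ and
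$|S_T-a|=O(1/\sqrt n)$. Together with Lemma~\ref{lem:reach}, this shows that two
independent copies satisfy the hypothesis of Lemma~\ref{lem:coupleM} at a fixed time
$O(\log n)$ with probability $\Omega(1)$. Now apply (U).
\end{proof}

\section{Lower bound on the mixing time for $B\geq\Brc$}\label{sec:lower}

\begin{corollary}
If $B\geq\Brc$, then $\Tmix=\Omega(\log n)$.
\end{corollary}

\begin{proof}
Start from a monochromatic state, which lies in $\cM$. Let
$T=\lfloor\frac12\ln n\rfloor$, $x_0=1$ and $x_{t+1}=F(x_t)$, so that
$x_t\in[a,1]$. By \eqref{eq:inM}, with probability $1-o(1)$ we have $X_t\in\cM$ and
$|S_{t+1}-F(S_t)|\leq n^{-1/3}$ for all $t\leq T$. On this event, induction gives
$|S_t-x_t|\leq n^{-1/3}/(1-\rho)$ for all $t\leq T+1$. On the other hand,
\[
x_T-x_{T+1}\geq(2/3)^T(1-F(1))\geq cn^{-1/4}.
\]
So the laws of $X_T$ and $X_{T+1}$ are at distance $1-o(1)$. Apply (L) with the laws
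of $X_0$ and $X_1$ as the two initial distributions.
\end{proof}

\section{Fast mixing for $B<\Bu$}\label{sec:high}

\begin{corollary}
If $B<\Bu$, then $\Tmix=\Theta(1)$.
\end{corollary}

\begin{proof}
We use the three parts of Lemma~\ref{lem:light} in turn. With probability $\Omega(1)$
we have $X_1\in\cL$. Over any constant number of further steps, the following holds
with probability $1-o(1)$. The chain stays in $\cL$, and by Lemma~\ref{lem:fix},
$S_t$ drops by a positive constant whenever $S_t\geq1/B$. Once $S_t<1/B$, the chain
moves to $\cU$ and stays there. So there is a constant $T$ such that $X_T\in\cU$ with
probability $\Omega(1)$. Lemma~\ref{lem:coupleU} and (U) give $\Tmix=O(1)$, and
trivially $\Tmix\geq1$.
\end{proof}

\section{Mixing Time at $B=\Bu$}\label{sec:critical}

Take $a$ from Lemma~\ref{lem:fix}. Choose the constant $\eta$ of
Section~\ref{sec:slow} small enough that $1/B+\eta/4<a$, and let
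\[
\cR=\{\sigma\in\cL:S(\sigma)>1/B+\eta/4\}.
\]
We show that the chain needs $\Theta(n^{1/3})$ steps to leave $\cR$ from the worst
starting state.

\subsection{Tracking one step}

\begin{lemma}\label{lem:moments}
Let $X_0\in\cR$ and $\xi=S_1-F(S_0)$. Then
\[
E[\xi]=O(1/n),\qquad E[\xi^2]=\Theta(1/n),\qquad E|\xi|^3=O(n^{-3/2}).
\]
\end{lemma}

\begin{proof}
The upper bounds on the second and third moments follow by integrating
Lemma~\ref{lem:step}, in which $\eps\geq\eta/4$.

Let $\cC_*$ and $J$ be as in Section~\ref{sec:queue} for the largest class. Since
$g(S_0)\geq\eta/4$, inequality \eqref{eq:phase} with a small constant $r$ shows that
$S_1=\alpha_J(X_1)$ with probability $1-e^{-\Omega(n)}$. So we may replace $S_1$ by
$\alpha_J(X_1)$. Given $\cC_*$ and the components of all classes, $n\alpha_J(X_1)$
has mean $n/q+(1-1/q)|\cC_*|$ and variance
\[
\frac1q\Big(1-\frac1q\Big)\sum_{\cC\neq\cC_*}|\cC|^2\geq c\,(n-|\cC_*|).
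\]
By Lemma~\ref{lem:mean}, $E|\cC_*|=ng(S_0)+O(1)$. This gives $E[\xi]=O(1/n)$. Since
$g(S_0)\leq g(1)<1$, it also gives $E[\xi^2]\geq c/n$.
\end{proof}

\subsection{The potential function}

As in \cite{GSV}, we use one potential that gains from both the drift and the
variance. Our choice is suggested by the substitution $y=\tan\theta$, which is
standard for the equation $\dot y=-y^2$ of a saddle-node; see, e.g., \cite{EK}. Let
\[
h=n^{-1/3},\qquad \varphi(y)=\exp(-\lambda\arctan y),\qquad
G(s)=\varphi\big((s-a)/h\big).
\]
The function $\varphi$ takes values between $e^{-\lambda\pi/2}$ and
$e^{\lambda\pi/2}$, and its first three derivatives are bounded.

\begin{lemma}\label{lem:potential}
If the constant $\lambda$ is large enough, then
$ch\leq E[G(S_1)]-G(S_0)\leq Ch$ for all $X_0\in\cR$.
\end{lemma}

\begin{proof}
In this proof, implicit constants depend on $\lambda$ only where we write
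$O_\lambda$. Put
\[
y_0=\frac{S_0-a}{h},\qquad y=\frac{F(S_0)-a}{h},\qquad w=\frac1{1+y^2},
\]
so that $G(S_0)=\varphi(y_0)$ and $G(S_1)=\varphi(y+\xi/h)$.

First we move from $y_0$ to $y$. By Lemma~\ref{lem:fix}, $y_0-y=\Theta(hy_0^2)$.
Since $F(a)=a$ and $2/3\leq F'\leq2$, the point $y$ lies between $2y_0/3$ and $2y_0$.
Hence
\[
\arctan y_0-\arctan y=\int_y^{y_0}\frac{ds}{1+s^2}=\Theta\Big(\frac{hy^2}{1+y^2}\Big).
\]
Write this difference as $uh(1-w)$ with $u=\Theta(1)$. Then
\[
\varphi(y)-\varphi(y_0)=\lambda h\varphi(y)\,u(1-w)+O_\lambda(h^2).
\]

Next we add the noise. We have $\varphi''(y)=\lambda(\lambda+2y)w^2\varphi(y)$. By
Lemma~\ref{lem:moments}, $\xi/h$ has mean $O(h^2)$, second moment $2vh$ with
$v=\Theta(1)$, and third absolute moment $O(h^{3/2})$. Taylor's theorem gives
\[
E[\varphi(y+\xi/h)]-\varphi(y)=\lambda h\varphi(y)\,v(\lambda+2y)w^2+O_\lambda(h^{3/2}).
\]

Adding the two contributions,
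\[
E[G(S_1)]-G(S_0)=\lambda h\varphi(y)\big[u(1-w)+v(\lambda+2y)w^2\big]
+O_\lambda(h^{3/2}).
\]
Since $2|y|w\leq1$, the bracket is at most $u+v(\lambda+1)$, and it is at least
\[
u-(u+v)w+\lambda vw^2\geq u-\frac{(u+v)^2}{4\lambda v}.
\]
For a large constant $\lambda$, the right side is at least $u/2$.
\end{proof}

\subsection{Upper and lower bounds on the mixing time}

\begin{corollary}
If $B=\Bu$, then $\Tmix=\Theta(n^{1/3})$.
\end{corollary}

\begin{proof}
Let $X_0\in\cL$, and let $\tau$ be the first $t\geq0$ with $X_t\notin\cR$. Summing
Lemma~\ref{lem:potential} over the steps before $\tau\wedge T$ gives, for every $T$,
\begin{equation}\label{eq:stop}
ch\,E[\tau\wedge T]\leq E[G(S_{\tau\wedge T})]-G(S_0)\leq ChT.
\end{equation}
By Lemma~\ref{lem:light}, with probability $1-o(1)$ the following holds up to time
$n$: the chain stays in $\cL$, and it is in $\cU$ at all times after $\tau$.

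\emph{Upper bound.} Since $G$ is bounded, \eqref{eq:stop} gives $E[\tau]=O(1/h)$. So
for some $T=O(n^{1/3})$ we have $X_T\in\cU$ with probability at least $1/2$. An
arbitrary state moves to $\cL$ in one step with probability $\Omega(1)$.
Lemma~\ref{lem:coupleU} and (U) now give $\Tmix=O(n^{1/3})$.

\emph{Lower bound.} Start from a monochromatic state, and let
$G_{\min}=e^{-\lambda\pi/2}$. Then $G\geq G_{\min}$ and $G(S_0)=G_{\min}+o(1)$. If
$X_\tau\in\cL$, then $S_\tau<a$, and so $G(S_\tau)>1$. For $T\leq n$, Markov's
inequality for $G(S_{\tau\wedge T})-G_{\min}$ and \eqref{eq:stop} give
\[
\Pr(\tau\leq T)\leq\frac{ChT}{1-G_{\min}}+o(1).
\]
So for some $T=\Omega(n^{1/3})$ we have $X_T\in\cR$ with probability at least $3/4$.
A chain started in $\cU$ is still in $\cU$ at time $T$ with probability $1-o(1)$, and
$\cU\cap\cR=\emptyset$. By (L), $\Tmix>T$.
\end{proof}

The corollaries of Sections~\ref{sec:slow} and \ref{sec:fast}--\ref{sec:critical}
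together prove Theorem~\ref{thm:main}.

\end{document}
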